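# Limits of column-wise estimation of multiple networks in heterogeneous subgroups

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classifications:** primary 62H30; secondary 62H12, 62F12

**Keywords:** Efficiency bound, Gaussian graphical models, Heterogeneity analysis, M-estimation, Mixture of regressions

## Abstract

Gaussian graphical models are often estimated one column at a time. Qin, Hu, Ma and Wu extended this strategy to $K$ unobserved subgroups by fitting a mixture of regressions at each node. We study what it can achieve when the mixture likelihood is replaced by any loss of the $K$ residuals and the $K$ residual variances, subject to integrability and to differentiability in the variances. The dimension is fixed, and the $K$ slope vectors at the node are affinely independent.

The mixture likelihood itself has no consistent local maximizer for almost all subgroup means. No loss works around a model in which two subgroups share the diagonal precision entry: every neighborhood contains a model at which the truth is not a strict local minimizer of the expected loss. When these entries are distinct, an explicit loss has a root-$n$ consistent local minimizer with the oracle property.

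Our main result quantifies the transition. Suppose that two residual variances differ by a small $\Delta$ and that more than $K$ slopes are fitted in each of those two subgroups. Then every smooth loss with a locally unbiased score and a positive definite Hessian estimates the edge weights with total asymptotic variance at least $c\Delta^{-7/2}$, whereas that of joint maximum likelihood stays bounded. For two subgroups with known proportions, we construct a loss that attains this order.

## 1. Introduction

Networks of conditional dependence are a standard summary of multivariate data, particularly in genomics. In a Gaussian graphical model, the network is the support of the precision matrix. It can be estimated from the joint likelihood, or column by column by regressing each variable on the others [12,13]. The second route is attractive because the regressions can be solved separately and need no model for their covariates.

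Many samples consist of unobserved subgroups with different networks. [6] and [16] address this with penalized joint likelihoods of Gaussian mixtures. Recently, [15] proposed a column-wise alternative. At each node it fits a mixture of regressions with constant weights, estimates the residual scales through the reparameterization of [18], and selects edges with the composite minimax concave penalty (MCP) of [1]. An oracle property is obtained under the assumption that the score has mean zero at the truth.

However, in a Gaussian mixture the covariates of each regression carry information about the subgroup. The conditional weights are therefore not constant, and what [7] calls assignment independence fails. Identification with unrestricted covariate-dependent weights is studied in [10]. The effect of ignoring this dependence is less clear, and the numerical experiments of [9] suggest that the constant-weight estimator remains consistent. Even if it does not, one might hope to repair it by changing the loss.

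Inconsistency is known for particular criteria, such as the classification likelihood [2]. Statements about all losses come from the theory of elicitability [5]. The closest works are [4], which characterizes consistent M-estimators when the covariate law can be conditioned on arbitrary events, and [3], which shows for pairs of quantiles and related functionals that the best M-estimator can be inefficient. We follow their plan of first describing all admissible losses and then optimizing over them. Their results do not cover mixture components, and Gaussian mixtures are not closed under such conditioning.

In this study, we determine the limits of the column-wise strategy for losses of the residuals and residual variances, in fixed dimension and at nodes with affinely independent slopes. Theorem 1 shows that the mean-zero assumption of [15] fails for almost all subgroup means, so the consistency suggested in [9] does not hold in general. Theorems 2 and 3 show that a change of loss can repair the method near a given model exactly when the diagonal precision entries differ across subgroups. Theorem 4 shows that, for smooth losses with more than $K$ fitted slopes, the repair costs a variance factor of order at least $\Delta^{-7/2}$ when two residual variances are $\Delta$ apart. This exponent is exact for two subgroups with known proportions. We know of no earlier bound over all such losses for this problem.

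The proofs use the heat equation, whose role in Gaussian mixtures is familiar from the slow rates in [8]. Those rates arise from components that merge. Here the components stay apart and the Fisher information stays nonsingular, so the cost is due to the column-wise criterion.

## 2. Methods

Consider $n$ independent observations from
$$\sum_{k=1}^K\pi_k\,\mathcal N_p(\mu_k,\Omega_k^{-1}),\qquad \pi_k>0, \tag{1}$$
where $p$ and $K\ge2$ are fixed. Fix a node $j$, and write $y=x_j$ and $z=x_{\setminus j}$. In subgroup $k$,
$$y=m_k^0(z)+\sqrt{v_k}\,\varepsilon,\qquad m_k^0(z)=\alpha_k^0+z^\top b_k^0,\qquad z\sim\mathcal N(\nu_k,v_k\Lambda_k),$$
where $\varepsilon$ is standard normal and independent of $z$, $v_k=1/\omega_{k,jj}$, and $b^0_{k,\ell}=-\omega_{k,j\ell}/\omega_{k,jj}$. Denote expectation in subgroup $k$ by $E_k$ and the $\mathcal N(0,v)$ density by $\phi_v$.

We hold $\pi_k$, $b_k^0$ and $\Lambda_k$ fixed and index the models by $\xi=(\nu_k,\alpha_k^0,v_k)_{k\le K}$. Changing $\xi$ moves the means and multiplies each $\Omega_k$ by a scalar. It changes no network and no partial correlation. A *box* is a product of open intervals of values of $\xi$, and it may be arbitrarily small.

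Let $\theta=(\alpha_k,b_k,t_k)_{k\le K}$, with true value $\theta^0=(\alpha^0_k,b^0_k,v_k)_{k\le K}$. Put $m_k(z)=\alpha_k+z^\top b_k$, and let $r=y\mathbf 1-m(z)\in\mathbb R^K$ be the residual vector. A *loss* is a function $L(r,t)$, defined for $t$ in an open subset of $(0,\infty)^K$. Its sample and population criteria are
$$R_n(\theta)=\frac1n\sum_{i=1}^nL\{y_i\mathbf 1-m(z_i),t\},\qquad R(\theta)=ER_n(\theta).$$
An estimate of $\theta$ gives the edge weights $\hat\omega_{k,j\ell}=-\hat b_{k,\ell}/\hat t_k$. The loss may depend on the true $\pi$, which only strengthens the lower bounds.

We call $L$ *valid* on a box if $\nabla R(\theta^0)=0$ for every model in the box. This is the mean-zero condition in Assumption 1 of [15], for the coordinates of $\theta$. Reading the function $g$ in Eq. (6) of [15] as a normal density, that objective corresponds to
$$L_{\rm mix}(r,t)=-\ln\sum_k\pi_k\phi_{t_k}(r_k)$$
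with the penalty
$$\mathrm{pen}(\theta)=\sum_{\ell\ne j}M\Big\{\sum_kM\big(|b_{k,\ell}|/\sqrt{t_k};\gamma\big);\frac{K\lambda\gamma}{2}\Big\},\qquad M(u;\gamma)=\lambda\int_0^u\Big(1-\frac{x}{\lambda\gamma}\Big)_+dx. \tag{2}$$

### 2.1. Computation of two losses

*A loss for distinct variances.* Let $\psi(r,t)\in\mathbb R^{5K}$ have entries $\psi_{k,i}=(-1)^i\phi_{t_k}^{(i)}(r_k)$ for $0\le i\le4$. Its Gram matrix is
$$\Gamma(r,t)=\int\psi(r+a\mathbf 1,t)\psi(r+a\mathbf 1,t)^\top da,\qquad \Gamma_{(k,i),(l,i')}=(-1)^i\phi^{(i+i')}_{t_k+t_l}(r_k-r_l).$$
Put $\bar H=\sum_k\ln t_k/(2K)$. Let $\eta$ have entries $\eta_{k,0}=\frac12\ln t_k-\bar H$ and $\eta_{k,2}=1/t_k$, with zeros elsewhere. For distinct $t_1,\dots,t_K$, define
$$L^\dagger=\bar H+\psi^\top\Gamma^{-1}\eta. \tag{3}$$
This loss does not involve $\pi$.

*A loss for two close variances.* Define the heat polynomials [17] by $\sum_iP_i(a,s)\tau^i/i!=e^{\tau a+\tau^2s/2}$, and abbreviate $P_i(x)=P_i(x,1)$. Thus
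$$P_2=x^2+1,\quad P_3=x^3+3x,\quad P_4=x^4+6x^2+3,\quad P_5=x^5+10x^3+15x.$$
Let $\kappa=(6\sqrt6-9)^{1/2}$, $h_1^*=(3+\kappa)^2$ and $h_2^*=(3-\kappa)^2>0$. Put
$$f_2=\frac{h_1^*}{2},\qquad f_5(x)=\frac{6x(9-\kappa x^2)}{(x^2+\kappa)(x^4+\kappa^2+18)},$$
and determine $f_3$ and $f_4$ from
$$\sum_{i=2}^5f_iP_i'=0,\qquad \sum_{i=2}^5f_iP_i''=h_2^*. \tag{4}$$
This linear system has determinant $12(x^4+3)>0$.

For $K=2$, write $d=r_1-r_2$ and $D=t_2-t_1>0$, and set
$$L_0=\frac{\pi_1h_1^*t_1+\pi_2h_2^*t_2}{2}-\frac{\pi_2(h_1^*+h_2^*)D}{4}+\sum_{i=2}^5D^{1-i/2}f_i\big(d/\sqrt D\big)P_i(r_1,-t_1).$$
Fix a smooth probability density $\chi$ supported in $[-1,1]$, and let $\eta'_{k,i}=I\{i=4\}$. Define
$$L^*=L_0+D^{-7/4}L_1,\qquad L_1=\chi(d-2)\,\psi^\top\Gamma^{-1}\eta'. \tag{5}$$
The term $L_0$ makes the score unbiased, and $L_1$ supplies curvature in the variances.

## 3. Statistical properties

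We use the following assumptions.

**Assumption 1.** The vectors $b_1^0,\dots,b_K^0$ are affinely independent.

**Assumption 2.** The map $t\mapsto L(\cdot,t)$ is continuously differentiable into $L^1(\mathbb R^K,e^{-\|r\|}dr)$.

**Assumption 3.** $L$ is twice continuously differentiable. Together with its derivatives up to order two, it is bounded by a polynomial in $\|r\|$, locally uniformly in $t$.

For $K=2$, Assumption 1 says that $b_1^0\ne b_2^0$. For general $K$, it holds if node $j$ has in each subgroup a neighbor specific to that subgroup. Assumption 2 requires no continuity in the residuals. It covers $L_{\rm mix}$, mixtures of $t$ or Laplace densities, and the classification likelihood.

Assumption 3 implies Assumption 2 and permits the usual asymptotics. Suppose it holds, $\nabla R(\theta^0)=0$, and $A=\nabla^2R(\theta^0)$ is positive definite. Then the minimizer of $R_n$ over a small ball around $\theta^0$ satisfies
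$$\hat\theta-\theta^0=-A^{-1}\nabla R_n(\theta^0)+o_p(n^{-1/2}) \tag{6}$$
and is asymptotically normal [14, Theorems 2.1 and 3.1].

**Theorem 1.** *Let Assumption 1 hold, fix $\Omega_1,\dots,\Omega_K$, and take $L=L_{\rm mix}$. For Lebesgue almost all $(\mu_1,\dots,\mu_K)$, some intercept derivative of $R$ is nonzero at $\theta^0$. For such means, a fixed neighborhood of $(\pi,\theta^0)$ contains no local minimizer of $R_n+\mathrm{pen}$, with probability tending to one. This holds for every choice of tuning parameters, whether or not $\pi$ and the true supports are known.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let a box contain a model with $\omega_{1,jj}=\omega_{2,jj}$.*

*(i) The box contains a model at which $\theta^0$ is not a strict local minimizer of $R$.*

*(ii) If $L$ is valid on the box, then at each of its models with $\omega_{1,jj}=\omega_{2,jj}$, the Hessian of $R$ in $(\alpha_1,b_1,\alpha_2,b_2)$ is zero at $\theta^0$.*

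**Theorem 3.** *Let Assumption 1 hold, let $\omega_{1,jj},\dots,\omega_{K,jj}$ be distinct, and take $L=L^\dagger$.*

*(i) Assumption 3 holds and $\nabla R(\theta^0)=0$. The Hessian $A$ equals the positive definite Fisher information of the $K$ regressions with observed labels.*

*(ii) Let $\gamma$ be fixed, $\lambda\to0$ and $\sqrt n\lambda^2\to\infty$. The oracle estimator, defined as in (6) with the slopes restricted to their true supports, is root-$n$ consistent. With probability tending to one, it is a strict local minimizer of $R_n+\mathrm{pen}$.*

For the main result, restrict each $b_k$ to a given index set $\mathcal S_k$ containing the support of $b_k^0$, and restrict $A$ accordingly. This covers both the oracle and the unrestricted estimator. Fix all coordinates of $\xi$ except $v_2=v_1+\Delta$.

Let $\mathcal L_\Delta$ consist of the losses that satisfy Assumption 3, are valid on some box containing this model, and have positive definite $A$ at it. For $L\in\mathcal L_\Delta$, let $V(L)$ be the sum of the asymptotic variances of $\sqrt n(\hat\omega_{k,j\ell}-\omega_{k,j\ell})$ over $k\le K$ and $\ell\in\mathcal S_k$.

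**Theorem 4.** *Let Assumption 1 hold and let $|\mathcal S_1|,|\mathcal S_2|>K$. There are positive constants $c,C,\Delta_0$, depending only on the fixed parameters, such that for $0<\Delta<\Delta_0$:*

*(i) every $L\in\mathcal L_\Delta$ satisfies $V(L)\ge c\Delta^{-7/2}$;*

*(ii) if $K=2$, then $L^*\in\mathcal L_\Delta$ and $V(L^*)\le C\Delta^{-7/2}$.*

The proofs are given in Section 6. In Theorem 4(i), both the loss and its box may be tailored to the true model. The exponent comes from the region where $m_1^0(z)$ and $m_2^0(z)$ are within $\Delta^{1/2}$ of each other. This region has probability of order $\Delta^{1/2}$, and the score of $L^*$ is of order $\Delta^{-2}$ on it.

**Remark 1.** The model itself remains regular as $\Delta\to0$. Its components are distinct by Assumption 1, and polynomial multiples of distinct Gaussian densities are linearly independent. Hence the Fisher information of (1) is continuous and nonsingular at $\Delta=0$, and the consistent root of the joint likelihood equations has bounded asymptotic variance. In the setting of Theorem 4(ii), the best column-wise loss therefore has relative efficiency of exact order $\Delta^{7/2}$.

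**Remark 2.** An advantage claimed in [15] is that the column-wise analysis can set the diagonal entries aside. Theorems 2–4 show that these entries govern both its feasibility and its accuracy for the edges. The obstruction comes from estimating them within the same criterion. If all $v_k$ equal a known $v$, take $L(r)=E\prod_k(r_k+\mathrm i\sqrt v\,\zeta)^2$ with $\zeta$ standard normal, combining devices of [11] and [19]. Since $E(\varepsilon+\mathrm i\zeta)^q=0$ for $q\ge1$,
$$R=\sum_k\pi_kE_k\prod_l\{m_k^0(z)-m_l(z)\}^2.$$
This vanishes only at the truth, up to relabeling.

## 4. An example

The selection step can fail even when the oracle regression is correctly specified. Take $K=2$, $p=3$ and equal proportions. Within each subgroup, let $z_1,z_2,\varepsilon$ be independent normal variables with unit variance, with $Ez_1=1$. In subgroup 1, let $y=-z_1/2+\varepsilon$ and $Ez_2=1$. In subgroup 2, let $y=z_1/2+\varepsilon$ and $Ez_2=-1$. The node $z_2$ is isolated in both networks.

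Take $L=L_{\rm mix}$ and put $e_k=E_k(\partial L/\partial\alpha_2)$ at the truth. The law of $y$ given $z_1$ is a constant-weight mixture, so $e_1+e_2=0$. By independence, the derivative of $R$ in the coefficient of $z_2$ in the second regression is $(e_1-e_2)/2=e_1$.

Let $w=\{1+\exp(z_1^2/2-z_1\varepsilon)\}^{-1}$. Gaussian integration by parts gives
$$e_1=E\{w(z_1-\varepsilon)\}=E(z_1w^2)>0,$$
because $E(w^2\mid z_1)$ is positive and even, and $z_1\sim\mathcal N(1,1)$. The slope of (2) is $O(\lambda^2)$. Thus, whenever $\lambda\to0$, adding a false edge improves the objective at the oracle estimator, with probability tending to one.

## 5. Discussion

Under Assumption 1, column-wise minimization can be repaired locally when the diagonal entries are distinct, cannot be repaired around a tie, and loses efficiency polynomially near a tie. These obstructions occur in fixed dimension, and the variance bound applies to the oracle estimator.

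The theorems of [15] are conditional on a mean-zero score, and it is this hypothesis that fails under (1). The EM algorithm of [15] computes its posterior probabilities from the joint density. It is therefore not a minimizer of a column-wise criterion, and our results do not conflict with its reported numerical performance.

Our positive results concern local minimizers. Our lower bounds do not cover criteria with an additional model for the covariates or the conditional weights, or estimating equations that are not gradients. We do not know whether the exponent $7/2$ is attained for $K\ge3$, or how it changes when three or more variances merge.

## 6. Technical details

For a loss satisfying Assumption 2, define
$$U(a,\sigma;m,t)=\int L(y\mathbf 1-m,t)\phi_\sigma(y-a)\,dy,\qquad u_{k,i}(m,t)=\partial_a^iU(m_k,t_k;m,t).$$
The function $I_t(m)=\int|L(y\mathbf 1-m,t)|e^{-\sqrt K|y|}dy$ is locally integrable. So for almost every $m$, $U$ is entire in $a$ and satisfies $\partial_\sigma U=\frac12\partial_a^2U$. Adding one constant to $a$ and to all $m_k$ leaves $U$ unchanged. Hence $u_{k,i}$ depends on $m$ only through the differences $m_l-m_1$.

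By Assumption 1, for $\theta$ near $\theta^0$, both $r$ and $(m_l(z)-m_1(z))_{l\ge2}$ are nondegenerate Gaussian vectors in each subgroup. With Assumption 2, this makes $R$ continuously differentiable, and smooth in the regression coefficients. It has two further consequences.

*Completeness.* The mean $E_ku_{k,i}(m^0(z),v)$ is analytic in $\nu_k$. As $\nu_k$ ranges over an open set, so does the mean of the differences, while their covariance stays fixed. By completeness of the Gaussian location family, if $E_ku_{k,i}$ is zero, constant or affine on such a set, then $u_{k,i}(\cdot,v)$ is so almost everywhere.

*Expansion.* Put $\delta_k=m_k^0(z)-m_k(z)$, $s_k=v_k-t_k$ and $\epsilon_k=|\alpha_k-\alpha_k^0|+\|b_k-b_k^0\|+|s_k|^{1/2}$. For every $q$, uniformly for $\theta$ near $\theta^0$,
$$E_kL(r,t)=\sum_{i=0}^q\frac1{i!}E_k\big\{u_{k,i}(m(z),t)P_i(\delta_k,s_k)\big\}+O(\epsilon_k^{q+1}). \tag{7}$$
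To see this, apply Taylor's formula on $[0,1]$ to $\tau\mapsto E_kU(m_k+\tau\delta_k,t_k+\tau^2s_k;m,t)$. The heat equation gives the displayed coefficients. The derivative of order $q+1$ is bounded by $\epsilon_k^{q+1}$ times a Gaussian expectation of $|L(r,t)|$ times a polynomial, with $r$ uniformly nondegenerate. This expectation is bounded by Assumption 2. For the same reason, the expectation of $u_{k,i}(m(z),t)$ times a fixed polynomial in $z$ is continuous in $\theta$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) Fix $\alpha^0$ and $v$. If the intercept derivatives of $R$ vanish at $\theta^0$ for all $(\nu_1,\dots,\nu_K)$ in a product of open sets, then each $u_{k,0}(\cdot,v)$ is almost everywhere affine.*

*(b) $L$ is valid on a box if and only if there are continuously differentiable functions $H_k$ such that, for every $t$ in the $v$-range of the box and almost every $m$,*
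$$u_{k,0}=H_k(t),\qquad u_{k,1}=0,\qquad u_{k,2}=h_k(t), \tag{8}$$
*where $H=\sum_k\pi_kH_k$ and $h_k=2\pi_k^{-1}\partial H/\partial t_k$. In that case, with $u_{k,i}$ evaluated at $(m^0(z),v)$,*
$$R(\theta)=H(t)+\sum_k\frac{\pi_k}{2}\Big\{h_k(t)s_k+h_k(v)E_k\delta_k^2+s_kE_k(u_{k,3}\delta_k)+\frac{s_k^2}{4}E_ku_{k,4}\Big\}+o(\|\theta-\theta^0\|^2). \tag{9}$$

**Proof.** Regard $F_k=E_ku_{k,0}$ as a function of the vector $E_km^0(z)$. By (7) with $q=1$,
$$e_{kl}:=\frac{\partial E_kL}{\partial\alpha_l}\Big|_{\theta^0}=\partial_lF_k-I\{l=k\}E_ku_{k,1}.$$
This depends on $(\nu_1,\dots,\nu_K)$ only through $\nu_k$. So $\sum_k\pi_ke_{kl}=0$ on a product set forces each $e_{kl}$ to be constant. Since $\sum_l\partial_lF_k=0$, both $E_ku_{k,1}$ and $\nabla F_k$ are constant. By completeness, $u_{k,1}$ is constant and $u_{k,0}$ is affine. This proves (a).

Now let $L$ be valid. By what was just shown and (7), $\partial E_kL/\partial b_l=e_{kl}\nu_k$ at $\theta^0$. The equations $\sum_k\pi_ke_{kl}\nu_k=0$ hold on an open set, so all $e_{kl}$ vanish. Thus $u_{k,1}=0$ and $u_{k,0}=H_k(v)$. As $H_k(v)$ is the value of $E_kL$ at the truth, it is continuously differentiable.

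Next, (7) with $q=2$ gives
$$\frac{\partial R}{\partial t_k}(\theta^0)=\frac{\partial H}{\partial t_k}(v)-\frac{\pi_k}{2}E_ku_{k,2}.$$
Completeness yields the last identity in (8). Conversely, (8) and (7) with $q=4$ give (9), which implies $\nabla R(\theta^0)=0$. ∎

**Proof of Theorem 1.** Fix $\alpha^0$ and $v$. Suppose the intercept gradient vanishes for a set of $(\nu_1,\dots,\nu_K)$ of positive measure. By analyticity it vanishes identically, so $u_{1,0}(\cdot,v)$ is affine by Lemma 1(a) and continuity. For $L_{\rm mix}$,
$$-\ln\max_l\phi_{v_l}(0)\le u_{1,0}(m,v)<-E\ln\{\pi_1\phi_{v_1}(\sqrt{v_1}\varepsilon)\}.$$
By dominated convergence, $u_{1,0}$ tends to the upper bound as $\min_{l\ge2}|m_l-m_1|\to\infty$. It is thus bounded and nonconstant, a contradiction. The map from $(\mu_k)$ to $(\nu_k,\alpha_k^0)$ is a linear bijection, so Fubini's theorem gives the first claim.

By the uniform law of large numbers, some $\partial R_n/\partial\alpha_l$ has no zero in a fixed neighborhood of $(\pi,\theta^0)$, with probability tending to one. The intercepts are neither penalized nor restricted, so this neighborhood contains no local minimizer. ∎

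**Proof of Theorem 2.** If $L$ is not valid on the box, (i) is immediate. Assume it is valid. Call $t$ *tied* if it lies in the $v$-range of the box and $t_1=t_2$.

For tied $t$, (8) shows that $\partial_aU(\cdot,t_1;m,t)$ vanishes at both $m_1$ and $m_2$. By Rolle's theorem, $\partial_a^2U$ vanishes between them. For almost every $m$ in the unit cube, bounding $\partial_a^3U$ therefore gives
$$|h_k(t)|\le C|m_1-m_2|\,I_t(m),\qquad k=1,2.$$
The function $I_t$ is integrable on the cube and $1/|m_1-m_2|$ is not. Hence $h_1(t)=h_2(t)=0$, and (9) gives (ii).

For (i), suppose first that $u_{k,i}(\cdot,t)=0$ almost everywhere for $k=1,2$, all $i\ge1$ and all tied $t$. Then the entire function $U(\cdot,t_1;m,t)$ equals $H_1(t)$, so $L(\cdot,t)=H_1(t)$ almost everywhere. At a tied model, $R$ with $t=v$ is then locally constant in the regression coefficients, and $\theta^0$ is not a strict local minimizer.

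Otherwise, let $q$ be the least positive index for which $u_{k,q}(\cdot,t)$ is not almost everywhere zero, for some $k\in\{1,2\}$ and some tied $t$. Take $v$ equal to that $t$. By completeness, the means can be chosen in the box so that $g_k=E_ku_{k,q}(m^0(z),v)$, $k=1,2$, are not both zero.

Set $\alpha_k=\alpha_k^0-\epsilon a_k$ and $t_k=v_k+\epsilon^2$ for $k=1,2$, and leave the other coordinates at the truth. The vector $t$ stays tied, so $H(t)=H(v)$. By (7),
$$R(\theta)-R(\theta^0)=\frac{\epsilon^q}{q!}\sum_{k=1}^2\pi_kg_kP_q(a_k,-1)+o(\epsilon^q).$$
The Hermite polynomial $P_q(\cdot,-1)$ takes both signs, so $a_1$ and $a_2$ can be chosen to make the sum negative. Then $\theta^0$ is not a local minimizer. ∎

**Proof of Theorem 3.** Polynomial multiples of distinct univariate Gaussian densities are linearly independent, as their rates of decay at $+\infty$ show. So $\Gamma$ is positive definite whenever the pairs $(r_k,t_k)$ are distinct.

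For $t$ in a compact set with distinct coordinates, $\Gamma^{-1}$ is bounded uniformly in $r$. Indeed, any sequence has a subsequence along which $t$ converges and every $r_k-r_l$ converges in $[-\infty,\infty]$. Along it, $\Gamma$ tends to a block diagonal matrix whose blocks are positive definite Gram matrices of the same form. All derivatives of $\Gamma$ and $\psi$ are bounded, so Assumption 3 holds.

For any loss, $u_{k,i}=\int(L\psi_{k,i})(y\mathbf 1-m,t)\,dy$, and $\Gamma$ does not depend on $y$. For (3) this gives
$$(u_{k,0},\dots,u_{k,4})=\big(\tfrac12\ln t_k,\ 0,\ 1/t_k,\ 0,\ 0\big).$$
By (7),
$$R(\theta)=\sum_k\frac{\pi_k}{2}\Big(\ln t_k+\frac{v_k+E_k\delta_k^2}{t_k}-1\Big)+o(\|\theta-\theta^0\|^2).$$
Up to a constant, the sum is the expected negative log-likelihood with observed labels. This proves (i).

By (6), the oracle estimator is root-$n$ consistent, and the full gradient of $R_n$ at it is $O_p(n^{-1/2})$. With probability tending to one, it is a strict local minimizer on the true supports, and its nonzero scaled slopes exceed $\gamma\lambda$. The penalty (2) is then locally constant on those supports. In each remaining coordinate $b_{k,\ell}$, its one-sided slope is at least $\lambda^2/(K\sqrt{t_k})$. This dominates the gradient, which proves (ii). ∎

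**Proof of Theorem 4.** Write $\rho=\sqrt\Delta$. Constants below depend on neither $L$ nor $\Delta$. Both parts use the polynomials
$$B_0=12(x^4+3),\qquad B_1=-6x(x^4+2x^2+3),\qquad B_2=x^6+3x^4+9x^2-9$$
and the operator $\mathcal BP=B_0P+B_1P'+B_2P''$. Direct multiplication gives
$$\mathcal BP_2=2(x^6-3x^4+9x^2+9),\qquad \mathcal BP_3=\mathcal BP_4=0,\qquad \mathcal BP_5=W:=2x(x^8+18x^4-135). \tag{10}$$

*Part (i), Step 1: reduction to the size of the score.* Fix $t=v$ and omit it from the notation. Positive definiteness and (9) give $h_1,h_2>0$. Write $\partial_kL=\partial L/\partial r_k$, and put
$$h=\max(h_1,h_2),\qquad \mathcal E=\sum_{k=1}^2E_k(\partial_kL)^2,$$
evaluated at the truth.

Let $k\in\{1,2\}$. Since $|\mathcal S_k|>K$, there is a linear function $w$ of $(z-\nu_k)_{\mathcal S_k}$ with $E_kw^2=1$ that is uncorrelated in subgroup $k$ with every $m_l^0(z)$. In that subgroup, $w$ is independent of $r$ and of $u_{k,3}$. The vector $g=E_k(wz)$ is bounded and satisfies $g^\top b_k^0=0$.

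Let $e$ be the parameter direction that adds $w$ to $m_k$. By (9),
$$e^\top A(\theta-\theta^0)=\pi_kh_k\,g^\top b_k.$$
By (6), the asymptotic variance of $\sqrt n\,g^\top\hat b_k/\hat t_k$ is therefore
$$\frac{E\{w^2(\partial_kL)^2\}}{(\pi_kh_kv_k)^2}\ge\frac{E_k(\partial_kL)^2}{\pi_kh_k^2v_k^2}.$$
The quantity $g^\top\hat b_k/\hat t_k$ is a linear combination of the estimated edge weights with bounded coefficients. Hence
$$V(L)\ge c\,\mathcal E/h^2. \tag{11}$$

*Step 2: regularity implied by $\mathcal E$.* For $k=1,2$, let
$$n_k(m)^2=\int(\partial_kL)^2(y\mathbf 1-m)\,\phi_{v_k}(y-m_k)\,dy.$$
This depends only on the differences of $m$, and $E_kn_k(m^0(z))^2\le\mathcal E$. Bounding the Gaussian density of the differences from below gives
$$\int_{[-T,T]^K}n_k^2\,dm\le Ce^{CT^2}\mathcal E. \tag{12}$$
Take $\Delta_0\le\min(1,v_1/4)$. For $\sigma\in[v_1,v_2]$ and $i\le12$, the Cauchy–Schwarz inequality gives
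$$|\partial_{m_k}\partial_a^iU(a,\sigma;m)|\le Ce^{C(a-m_k)^2}n_k(m). \tag{13}$$

By (8), $\partial_aU(a,v_1;m)=0$ when $m_1=a$. Integrating (13) in $m_1$ from that point and using (12), we get for all real $a$
$$\int_{[-2,2]^K}|\partial_aU(a,v_1;m)|\,dm\le Ce^{Ca^2}\sqrt{\mathcal E}.$$
Convolve in $a$ with $\phi_{\sigma-v_1}$. If $\Delta_0$ is small enough, this gives
$$\int_{[-2,2]^K}|\partial_aU(a,\sigma;m)|\,dm\le C\sqrt{\mathcal E}\qquad\text{for }(a,\sigma)\in\mathcal D:=[-2,2]\times[v_1,v_2]. \tag{14}$$

Let $J(a,\sigma;m_1,m_2)=\int U\prod_{l\ge3}\chi(m_l)\,dm_l$, with $J=U$ if $K=2$. It inherits (8) for $k=1,2$. For $1\le i\le12$, regard $J_i(m_1,m_2)=\partial_a^iJ$ as a function on $\mathcal D$, with the supremum norm.

Since $\partial_aU=-\sum_l\partial_{m_l}U$, integration by parts and (14) give
$$\Big\|\iint J_i\,\chi(m_1)\chi(m_2)\,dm_1dm_2\Big\|\le C\sqrt{\mathcal E}.$$
By (12) and (13), $\iint_{[-2,2]^2}\|\partial_{m_k}J_i\|^2\le C\mathcal E$ for $k=1,2$. Comparing $J_i$ with its weighted mean along axis-parallel segments then gives $\iint_{[-2,2]^2}\|J_i\|^2\le C\mathcal E$.

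We can therefore fix $m_1\in[-1,1]$ such that
$$\sum_{i=1}^{12}\int_{-2}^2\big(\|J_i\|^2+\|\partial_{m_2}J_i\|^2\big)\,dm_2\le C\mathcal E.$$
For $m_2,m_2'\in[-2,2]$, it follows that
$$\|J_i(m_1,m_2)\|\le C\sqrt{\mathcal E},\qquad \|J_i(m_1,m_2)-J_i(m_1,m_2')\|\le C\sqrt{\mathcal E|m_2-m_2'|}. \tag{15}$$

*Step 3: a parity argument.* For $|x|\le1$, set $m_2=m_1+\rho x$ and $c_i(x)=\partial_a^iJ(m_1,v_1;m_1,m_2)/i!$. By (8), $c_0=H_1$, $c_1=0$ and $c_2=h_1/2$.

Expand $J$, $\rho\,\partial_aJ$ and $\rho^2\partial_a^2J$ along $\tau\mapsto(m_1+\tau\rho x,v_1+\tau^2\rho^2)$, to orders 5, 4 and 3 respectively. The remainders involve only $J_1,\dots,J_{12}$. Using (8) for $k=2$ and (15), we obtain
$$\sum_{i=2}^5\rho^ic_i(x)\,(P_i,P_i',P_i'')(x)=(H_2-H_1,\ 0,\ \rho^2h_2)+O(\rho^6\sqrt{\mathcal E}).$$
Take the inner product with $(B_0,B_1,B_2)$. By (10),
$$\rho^5c_5(x)W(x)=N(x)+O(\rho^6\sqrt{\mathcal E}), \tag{16}$$
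where
$$N(x)=12(H_2-H_1)(x^4+3)+3\rho^2(h_1+h_2)(x^4-3)+\rho^2(h_2-h_1)x^2(x^4+9). \tag{17}$$

The polynomial $N$ is even and $W$ is odd. Add (16) at $x$ and at $-x$. Since (15) gives $|c_5(x)-c_5(-x)|\le C\sqrt{\mathcal E\rho}$, we obtain
$$\sup_{|x|\le1}|N(x)|\le C\rho^{11/2}\sqrt{\mathcal E}.$$
The three polynomials in (17) are linearly independent, so the left side is at least $c\rho^2h$. Thus $\mathcal E/h^2\ge c\rho^{-7}$, and (11) proves (i).

*Part (ii), Step 1: validity.* Let $H_1$ be the sum of the first two terms of $L_0$, and let $H_2=H_1+(h_1^*+h_2^*)D/4$. Then $H=\sum_k\pi_kh_k^*t_k/2$, so $h_k=h_k^*$. Put $a_i=D^{1-i/2}f_i(d/\sqrt D)$, where $d=m_2-m_1$. For $L_0$,
$$U=H_1+\sum_{i=2}^5a_iP_i(a-m_1,\sigma-t_1).$$
This gives (8) for $k=1$. For $k=2$, the two derivative conditions are (4), and the remaining condition is
$$\sum_{i=2}^5f_iP_i=(h_1^*+h_2^*)/4.$$
Given (4) and $B_0>0$, (10) shows that this is equivalent to
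$$f_5W=x^2\{h_2^*(x^2+3)^2-h_1^*(x^2-3)^2\}=12x^2(9-\kappa x^2)(x^2-\kappa).$$
The identity holds because $W=2x(x^2-\kappa)(x^2+\kappa)(x^4+\kappa^2+18)$. The ratio $h_1^*/h_2^*$ was chosen to cancel the real zeros $\pm\sqrt\kappa$ of $W$.

For $L_1$, we have $u_{k,i}=\chi(d-2)I\{i=4\}$ for $i\le4$. Hence $L^*$ satisfies (8).

*Step 2: bounds on the score.* The $f_i$ are rational and have no real poles. We have $f_5=O(|x|^{-3})$, and Cramer's rule in (4) gives $f_3=O(|x|^{-1})$ and $f_4=O(|x|^{-2})$. At $D=\rho^2$ and for $3\le i\le5$, it follows that
$$|a_i|\le C(\rho+|d|)^{2-i},\qquad|\partial_da_i|\le C(\rho+|d|)^{1-i},\qquad|\partial_Da_i|\le C\rho^{-5}.$$
On the support of $L_1$ we have $1\le d\le3$, where $\Gamma$ is invertible even at $D=0$. So $L_1$ and its derivatives are bounded uniformly in $\Delta$. In particular, $L^*$ satisfies Assumption 3, and it is valid by Lemma 1.

Write $\beta$ for the vector of all fitted regression coefficients. In each subgroup, $d$ is a nondegenerate Gaussian variable, so its density times the conditional mean of any fixed polynomial in $(y,z)$ is bounded. Therefore
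$$E\|\nabla_\beta L^*\|^2\le C\rho^{-7}+C\int_{\mathbb R}(\rho+|u|)^{-8}du\le C\rho^{-7},\qquad E\|\nabla_tL^*\|^2\le C\rho^{-11}. \tag{18}$$

*Step 3: the Hessian.* The contributions of $L_0$ to $u_{k,3}$ and $u_{k,4}$ are $O(\rho^{-1})$ and $O(\rho^{-2})$. Also, $H(t)+\sum_k\pi_kh_k^*s_k/2=H(v)$ and $E_k\chi(d-2)\ge c$. By (9), the eigenvalues of $A_{\beta\beta}$ are of order one, those of $A_{tt}$ are positive and of order $\rho^{-7/2}$, and $A_{\beta t}=O(\rho^{-1})$.

The Schur complement of $A_{tt}$ is $A_{\beta\beta}-O(\rho^{3/2})$. So $A$ is positive definite for small $\rho$, and
$$(A^{-1})_{\beta\beta}=O(1),\qquad(A^{-1})_{\beta t}=O(\rho^{5/2}),\qquad(A^{-1})_{tt}=O(\rho^{7/2}).$$
With (18), this gives $E\|A^{-1}\nabla_\theta L^*\|^2\le C\rho^{-7}$. By (6) and the delta method, $V(L^*)\le C\Delta^{-7/2}$. ∎
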